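# A SHORT PROOF OF BOOTSTRAP CONSISTENCY FOR PLANAR CONVEX HULLS

Claude

*Autonomous unpublished manuscript*

### Abstract

An unknown planar convex set can be estimated by the convex hull of $n$ independent points drawn uniformly from it. Qi and Zarepour (2019) proved that resampling $m$ points uniformly from this hull reproduces the limit law of the Hausdorff error, if $m\to\infty$ slowly enough. Their result covers polygons, and smooth sets satisfying the curvature conditions of Bräker, Hsing and Bingham. We prove both cases by one elementary coupling. The only result on random polytopes that this proof uses is the limit law being bootstrapped. The admissible resample size increases from $o(n/\log n)$ to $o(n)$ for polygons, and from $o(n^{2/3})$ to $o(n/(\log n)^{3/2})$ for these smooth sets.

*Keywords:* Convex hull; bootstrap; Hausdorff distance; coupling

2020 Mathematics Subject Classification: Primary 62G09; Secondary 60D05; 62G20

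### 1. Introduction

Let $K\subset\mathbb R^2$ be a convex body, that is, a compact convex set with nonempty interior. Let $S_n=\{X_i\}_{i=1}^n$, $n\ge3$, consist of independent uniform points of $K$. Their convex hull $K_n$ is almost surely a convex body, and it is the maximum likelihood estimator of $K$. The law of its error depends on the unknown shape of $K$. To approximate this law, Qi and Zarepour (2019) proposed a *semi-parametric bootstrap*: given $S_n$, draw $m$ independent uniform points from $K_n$ and form their convex hull $K^*_{n,m}$. Their main result is the consistency of this scheme for the Hausdorff distance, under the conditions recalled in Section 2. We give a simpler proof of it.

We write $|A|$ for the area of $A$, and $B(r)$ for the closed disk of radius $r$ about the origin. The support function of a compact convex set $A$ is $h_A(e)=\max_{z\in A}\langle z,e\rangle$, where $\|e\|=1$. The Hausdorff distance between two such sets is $H(A,A')=\max_e|h_A(e)-h_{A'}(e)|$, and we put
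$$H_n=H(K,K_n).$$
All limits are taken as $n\to\infty$, and we always assume that $m=m(n)\to\infty$.

### 2. Preliminaries

The limit laws to be bootstrapped are due to Bräker et al. (1998). If $K$ is a convex polygon, then
$$P(\sqrt n\,H_n\le x)\to G_1(x),\qquad x\in\mathbb R, \tag{2.1}$$
where $G_1$ is a continuous distribution function determined by the area and the angles of $K$. We do not need its explicit form.

Suppose instead that $\partial K$ is a $C^2$ curve of length $\ell$. Assume that its curvature $\kappa(t)$, as a function of arc length, is bounded away from $0$ and $\infty$ and has a bounded derivative. Put $\lambda(t)=|K|\sqrt{\kappa(t)}$ and $\lambda_0=\max_t\lambda(t)$. Assume also that, for some bounded sequence $\nu_n\ge0$,
$$\frac{(\log n)^{\nu_n}}{|K|}\int_0^\ell\exp\Big\{-g_n\Big(\frac{\lambda_0}{\lambda(t)}-1\Big)\log n\Big\}\,dt\to\mu\in(0,\infty),$$
where $g_n=\frac13+(\frac23-\nu_n)\frac{\log\log n}{\log n}$. We refer to these assumptions together as *condition (S)*. Under (S) there are constants $d_1,d_2>0$ such that
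$$P\Big(\frac{H_n-b_n}{a_n}\le x\Big)\to G_2(x)=\exp\{-d_1e^{-d_2x}\},\qquad x\in\mathbb R, \tag{2.2}$$
with
$$a_n=n^{-2/3}(\log n)^{-1/3},\qquad b_n=\Big(\frac{3\sqrt2}{8}\lambda_0g_n\frac{\log n}{n}\Big)^{2/3}. \tag{2.3}$$

Qi and Zarepour (2019, Theorems 5.1–5.4) obtained the bootstrap versions of (2.1) for $m=o(n/\log n)$, and of (2.2) for $m=o(n^{2/3})$. They treated both $H(K,K^*_{n,m})$, which they call *type I*, and $H(K_n,K^*_{n,m})$, which they call *type II*. Their proof conditions on the event that $m$ fresh points of $K$ all fall in $K_n$. They show that this event is likely by means of the area limit theorems of Cabo and Groeneboom (1994) and Bräker and Hsing (1998). A second argument then leads from type I to type II.

That proof can be shortened by using total variation and the expected areas found by Rényi and Sulanke (1963, 1964). It still requires $m|K\setminus K_n|\xrightarrow{P}0$, and hence a separate sharp estimate of the missing area for each class of sets.

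We instead *move* each fresh point into $K_n$, by at most a constant times $H_n$. The hull then moves by no more than this amount. No asymptotic result on areas is needed, and one inequality handles both types and both classes of sets.

Proving bootstrap consistency by coupling individual observations is an idea of Bickel and Freedman (1981). Our coupling uses the classical parametrization of a convex curve by swept area, whose Lipschitz property and polar coordinates can be found in Lokutsievskiy (2019). Related transport estimates were given by García Trillos and Slepčev (2015) for two densities on one domain, and by Molchanov and Turin (2021), in mean, for uniform distributions on two convex bodies. We do not rely on the results of these papers.

Section 3 constructs the coupling, and Section 4 deduces the main result. Section 5 applies the same argument to area and perimeter in the plane. Appendix A, which is independent of the rest, treats the separate theorem of Qi and Zarepour on the regular bootstrap.

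### 3. A coupling of uniform points

Choose the origin and $\rho,R>0$ so that $B(\rho)\subset K\subset B(R)$, and put $C=2R/\rho+4|K|/\rho^2$.

**Lemma 3.1.** *For every convex body $L\subset K$ there is a pair $(X,Y)$, with $X$ uniform on $K$ and $Y$ uniform on $L$, such that*
$$\|X-Y\|\le C\,H(K,L).$$

*Proof.* Put $\delta=H(K,L)/\rho$. If $\delta\ge1$, any pair of uniform points will do, since $\|X-Y\|\le2R\le2R\delta$. Suppose that $\delta<1$. Then $h_L\ge h_K-\rho\delta\ge(1-\delta)h_K$, so
$$(1-\delta)K\subset L\subset K\qquad\text{and hence}\qquad|K\setminus L|\le2\delta|K|. \tag{3.1}$$

*Step 1: Construction.* Let $M$ be $K$ or $L$, and let $0\le u\le1$. Turn a ray about the origin anticlockwise, starting from the positive horizontal axis, until it has swept the fraction $u$ of the area of $M$. Let $\gamma_M(u)$ be the point where it then meets $\partial M$. With $U,V$ independent and uniform on $[0,1]$, set
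$$X=\sqrt V\,\gamma_K(U),\qquad Y=\sqrt V\,\gamma_L(U).$$
These points are uniform on $K$ and $L$. Indeed, if $r=r_M(\theta)$ is the polar equation of $\partial M$, then the polar coordinates $(r,\theta)$ of $\sqrt v\,\gamma_M(u)$ satisfy
$$u=\frac1{2|M|}\int_0^\theta r_M(t)^2\,dt,\qquad v=\frac{r^2}{r_M(\theta)^2},\qquad\text{so}\qquad du\,dv=\frac{r\,dr\,d\theta}{|M|}.$$

*Step 2: The displacement.* Fix $u$. Let $W$ be the wedge swept on the way to $\gamma_L(u)$, so that $|L\cap W|=u|L|$, and define $u'$ by $|K\cap W|=u'|K|$. The points $\gamma_L(u)$ and $\gamma_K(u')$ lie on the same ray, so (3.1) gives
$$\|\gamma_L(u)-\gamma_K(u')\|\le R\delta.$$
Moreover,
$$(u'-u)|K|=|(K\setminus L)\cap W|-u|K\setminus L|$$
is a difference of two numbers in $[0,2\delta|K|]$. Thus the sector of $K$ between the parameters $u$ and $u'$ has area at most $2\delta|K|$. This area equals $\frac12\int p\,ds$, where the integral is over the boundary arc of the sector and $p\ge\rho$ is the distance from the origin to the tangent line (defined almost everywhere). The arc therefore has length at most $4\delta|K|/\rho$, and so
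$$\|\gamma_K(u')-\gamma_K(u)\|\le4\delta|K|/\rho.$$
Adding the two bounds and using $V\le1$, we get $\|X-Y\|\le(R+4|K|/\rho)\delta\le C\,H(K,L)$. $\square$

### 4. Bootstrap consistency for the Hausdorff distance

#### 4.1. The general case

**Theorem 4.1.** *Let $K$ be a planar convex body, and let $a_n>0$ and $b_n$ be constants such that $(H_n-b_n)/a_n$ converges in law to a distribution function $G$. Suppose that $H_n/a_m\xrightarrow{P}0$. Then, for both $A=K$ and $A=K_n$, and at every continuity point $x$ of $G$,*
$$P\Big(\frac{H(A,K^*_{n,m})-b_m}{a_m}\le x\ \Big|\ S_n\Big)\xrightarrow{P}G(x). \tag{4.1}$$

*Proof.* Fix $S_n$, and take $m$ independent copies of the pair in Lemma 3.1 with $L=K_n$. The second coordinates form a bootstrap sample, so we may take their hull as $K^*_{n,m}$. The hull $K'_m$ of the first coordinates has the unconditional law of $K_m$, whatever the value of $S_n$.

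Convex combinations of the two samples with the same weights are at most $CH_n$ apart, so $H(K'_m,K^*_{n,m})\le CH_n$. Also $H(A,K)\le H_n$. By the triangle inequality,
$$\big|H(A,K^*_{n,m})-H(K,K'_m)\big|\le(C+1)H_n. \tag{4.2}$$

Let $\Psi_m$ be the distribution function of $(H_m-b_m)/a_m$, and take $\varepsilon>0$ such that $G$ is continuous at $x\pm\varepsilon$. The event $\{(C+1)H_n\le\varepsilon a_m\}$ is determined by $S_n$, and its probability tends to $1$. On this event, (4.2) places the conditional probability in (4.1) between $\Psi_m(x-\varepsilon)$ and $\Psi_m(x+\varepsilon)$. These bounds converge to $G(x-\varepsilon)$ and $G(x+\varepsilon)$. Now let $\varepsilon\downarrow0$. $\square$

#### 4.2. Convex polygons

The next statement contains Theorems 5.1 and 5.2 of Qi and Zarepour (2019).

**Theorem 4.2.** *Let $K$ be a convex polygon and let $m=o(n)$. Then, for both $A=K$ and $A=K_n$, and every $x\in\mathbb R$,*
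$$P\big(\sqrt m\,H(A,K^*_{n,m})\le x\mid S_n\big)\xrightarrow{P}G_1(x).$$

*Proof.* By (2.1), $\sqrt m\,H_n=O_P(\sqrt{m/n})\xrightarrow{P}0$. Apply Theorem 4.1 with $a_n=n^{-1/2}$ and $b_n=0$. $\square$

**Remark 4.1.** For $A=K$ the condition $m=o(n)$ is also necessary. Suppose that $m\ge cn$ along a subsequence, with $c>0$, and choose $x>0$ with $G_1(x)>0$. Cut off a vertex of $K$ by a line perpendicular to its angle bisector, at distance $2x/\sqrt{cn}$ from the vertex. The resulting triangle has area $O(1/n)$, so it misses $S_n$ with probability bounded away from $0$. On that event $\sqrt m\,H(K,K^*_{n,m})\ge\sqrt m\,H_n\ge2x$, and the conditional probability in Theorem 4.2 is $0$.

#### 4.3. Smooth convex sets

The next statement contains Theorems 5.3 and 5.4 of Qi and Zarepour (2019), and so completes the proof of their main result.

**Theorem 4.3.** *Let $K$ satisfy (S), let $a_n,b_n$ be given by (2.3), and let $m=o(n/(\log n)^{3/2})$. Then, for both $A=K$ and $A=K_n$, and every $x\in\mathbb R$,*
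$$P\Big(\frac{H(A,K^*_{n,m})-b_m}{a_m}\le x\ \Big|\ S_n\Big)\xrightarrow{P}G_2(x).$$

*Proof.* By (2.2) and (2.3), $H_n=O_P((\log n/n)^{2/3})$. Since $m\le n$ for large $n$,
$$H_n/a_m=O_P\big((m/n)^{2/3}\log n\big)\xrightarrow{P}0.$$
Apply Theorem 4.1. $\square$

### 5. Area and perimeter

Let $K\subset\mathbb R^2$ have a $C^2$ boundary with positive curvature. For compact convex $A,A'\subset K$, let $\phi_1(A,A')=|A\triangle A'|$, and let $\phi_2(A,A')$ be the absolute difference of the perimeters. Bräker and Hsing (1998) showed that $n^{5/6}(\phi_j(K,K_n)-E\phi_j(K,K_n))$ has a centered normal limit for $j=1,2$. For such $K$ it is also known that $H_n=O_P((\log n/n)^{2/3})$; see Dümbgen and Walther (1996) or Brunel (2019).

**Example 5.1.** Each $\phi_j$ is symmetric and satisfies the triangle inequality. Put $\eta=H(A,A')\le2R$. Cauchy's perimeter formula gives $\phi_2(A,A')\le2\pi\eta$, and Steiner's formula gives
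$$\phi_1(A,A')\le2(2\pi R\eta+\pi\eta^2)\le8\pi R\eta.$$
Hence (4.2) holds with $\phi_j$ in place of $H$ on the left and a different constant on the right. The proof of Theorem 4.1 then applies as soon as $m^{5/6}H_n\xrightarrow{P}0$, which holds if $m=o((n/\log n)^{4/5})$. For such $m$, and for both $A=K$ and $A=K_n$, the conditional law of
$$m^{5/6}\big(\phi_j(A,K^*_{n,m})-E\phi_j(K,K_m)\big)$$
converges weakly, in probability, to the corresponding normal limit.

Qi and Zarepour (2019, Section 6) obtained these conclusions for $m=o(n^{2/3})$. Their volume example also covers higher dimensions, which we do not treat.

### Appendix A. The regular bootstrap at a vertex

Let $K$ be a convex polygon with a vertex $c$, and let $d$ denote Euclidean distance. Bräker et al. (1998) showed that $\sqrt n\,d(c,K_n)$ converges in law to a continuous distribution function $G_c$. Let $\widetilde K$ be the hull of $m$ draws with replacement from $S_n$. The following is Theorem 3.1 of Qi and Zarepour (2019), who proved it with point processes. It also follows from the standard subsampling argument (Politis and Romano (1994), Bickel et al. (1997)), based on the blocking device of Hoeffding (1963).

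**Theorem A.1.** *In this setting, if $m=o(n)$, then $P(\sqrt m\,d(c,\widetilde K)\le x\mid S_n)\xrightarrow{P}G_c(x)$ for every $x$.*

*Proof.* The number $J$ of distinct indices drawn is independent of $S_n$. Since $E(m-J)\le m^2/n$, we have $J/m\xrightarrow{P}1$. Writing $\psi_m(j)=P(\sqrt m\,d(c,K_j)\le x)$, we get $\psi_m(J)\xrightarrow{P}G_c(x)$.

Apply an independent uniform permutation to the sample, and take the first $q=\lfloor n/m\rfloor$ consecutive blocks of $J$ points. Let $Q$ be the fraction of these blocks whose hull is at distance at most $x/\sqrt m$ from $c$. Given $S_n$, the hull of each block has the law of $\widetilde K$, so the conditional probability in the theorem equals $E(Q\mid S_n)$. Given $J$, the variable $Q$ is an average of $q$ independent indicators with mean $\psi_m(J)$. Hence
$$E\big|E(Q\mid S_n)-G_c(x)\big|\le E|Q-G_c(x)|\le\frac1{2\sqrt q}+E|\psi_m(J)-G_c(x)|\to0.\qquad\square$$
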